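# A short proof of penalty convergence for chance-constrained optimization over a box

Claude

*Autonomous unpublished manuscript*

**Abstract** A joint chance constraint can be smoothed and then moved into the objective function by a quadratic penalty. Bernhard, Liers and Stingl classified the accumulation points of stationary points of such penalty problems as the penalty parameter tends to infinity. Their theorem concerns continuously differentiable functions, one penalized inequality and a box. We give a short proof under the same assumptions. Solving the stationarity inequalities for the penalty multiplier yields one chain of inequalities, from which both the feasible and the infeasible case can be read off. Bounded and unbounded multipliers need not be distinguished. The proof also shows that one of the three exceptional conditions in the theorem is redundant, and that the other two characterize the feasible accumulation points that are not KKT-points.

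## 1 Introduction

This note is motivated by the joint chance-constrained problem

$$
\begin{aligned}
\min_{\mathbf x}\quad & g_0(\mathbf x)\\
\text{s.t.}\quad & \mathbb P_{\boldsymbol\delta\sim\zeta}\big(g_j(\mathbf x,\boldsymbol\delta)\ge 0\ \ \forall j=1,\dots,\mathcal J\big)\ge p\\
& \mathbf x\in\mathcal X,
\end{aligned}
\tag{$P$}
$$

where $\mathcal X\subseteq\mathbb R^n$, the random parameter $\boldsymbol\delta$ has distribution $\zeta$, and no function is assumed to be convex. Bernhard et al. [2024] smooth the probability, penalize the resulting inequality and compute stationary points by a stochastic gradient method. Their Theorem 5 describes the limits of these points for fixed smoothing and growing penalty parameters, when the functions are continuously differentiable and $\mathcal X$ is a box. We regard it as the main theorem of that paper. It needs no constraint qualification. An infeasible limit is a KKT-point for minimizing the constraint function, and a feasible limit is a KKT-point of the constrained problem unless one of three conditions A), B), C) holds.

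Our contribution is a simpler proof of this theorem. Each coordinate direction that points into the box gives one linear inequality for the penalty multiplier. We solve these inequalities and compare the resulting lower and upper bounds. The same comparison removes condition A) and turns the statement about feasible limits into an equivalence.

The usual analysis of penalty methods passes to the limit in the multipliers, see Nocedal and Wright [1999]. A short version is given by Haeser and dos Santos [2024]. If the multipliers are bounded, one extracts a convergent subsequence. Otherwise, one normalizes them, extracts a convergent subsequence and contradicts a constraint qualification. Without a constraint qualification the second case cannot be excluded, and a multiplier has to be found by a further argument. Accordingly, Bernhard et al. [2024] treat infeasible limits, feasible limits with a finite limiting multiplier and feasible limits with an infinite one in three separate arguments. Here, one estimate replaces all three. We know of no earlier proof of their theorem other than their own.

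Several ingredients are well established. Stationarity of infeasible limits for a measure of infeasibility is known in much greater generality, see Andreani et al. [2008], De Marchi et al. [2023] and Birgin et al. [2026]. The idea of discarding the penalty multipliers in favor of better ones appears in proofs based on Carathéodory's lemma, for example in Andreani et al. [2008] and Kanzow and Steck [2016]. Comparing lower and upper bounds on a single unknown is one step of Fourier–Motzkin elimination (Schrijver [1986]). Finally, Bernhard et al. [2024] already use a maximum of absolute values of derivative ratios in their unbounded case. We use a signed version, which is valid in every case. None of these results is needed in our proofs.

Section 2 fixes the approximations and the notation. Section 3.1 briefly covers the smoothing limit, and Section 3.2 contains the new proof, followed by its consequences and two examples. Section 4 concludes.

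## 2 Reformulations and approximations

We use the setting of Bernhard et al. [2024]. Let the functions $g_j$ be measurable in $\boldsymbol\delta$ and put

$$
g(\mathbf x,\boldsymbol\delta):=-\sum_{j=1}^{\mathcal J}\min\{0,g_j(\mathbf x,\boldsymbol\delta)\}^2\le 0 .
$$

The chance constraint then reads $F(\mathbf x):=\mathbb P_{\boldsymbol\delta\sim\zeta}(g(\mathbf x,\boldsymbol\delta)=0)\ge p$.

A *smoothing function* $s(y,\beta)$, defined for $y\in\mathbb R$ and $\beta>0$, is positive, continuously differentiable in $y$ and non-decreasing in $y$. It satisfies $s(0,\beta)=1$, and it tends to zero both for $y\to-\infty$ with $\beta$ fixed and for $\beta\to\infty$ with $y<0$ fixed. The smoothed problem $(P_s)$ arises from $(P)$ by replacing $F$ with

$$
F_\beta(\mathbf x):=\int s(g(\mathbf x,\boldsymbol\delta),\beta)\,\zeta(d\boldsymbol\delta).
$$

For fixed $\beta$, it is the special case $f=p-F_\beta$ of

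$$
\min_{\mathbf x\in\mathcal X}\ g_0(\mathbf x)\quad\text{s.t.}\quad f(\mathbf x)\le 0. \tag{$P_p$}
$$

With $(P_p)$ we associate, for $\lambda>0$, the penalty problem

$$
\min_{\mathbf x\in\mathcal X}\ G(\mathbf x,\lambda):=g_0(\mathbf x)+\frac\lambda2\max\{0,f(\mathbf x)\}^2 \tag{$P_\lambda$}
$$

and the feasibility problem

$$
\min_{\mathbf x\in\mathcal X}\ f(\mathbf x). \tag{$P_f$}
$$

Whenever we consider an accumulation point of a sequence, we pass to a subsequence converging to it and keep the index $k$.

## 3 Theory for smoothing and penalization

### 3.1 Smoothing

For completeness, we first recover Theorems 2 and 3 of Bernhard et al. [2024]. The proof is a condensed form of theirs, and we claim no novelty for it. It is not used in Section 3.2.

**Theorem 1.** *Let $\mathcal X$ be closed, let $g$ be continuous in $\mathbf x$, and let $\mathbf x^k$ be feasible for $(P_s)$ with parameter $\beta^k\to\infty$. Then every accumulation point $\bar{\mathbf x}$ is feasible for $(P)$. If, in addition, $g_0$ is continuous and each $\mathbf x^k$ is globally optimal, then $\bar{\mathbf x}$ is globally optimal for $(P)$.*

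*Proof.* We have $\bar{\mathbf x}\in\mathcal X$. The integrands $s(g(\mathbf x^k,\boldsymbol\delta),\beta^k)$ lie in $[0,1]$. If $g(\bar{\mathbf x},\boldsymbol\delta)<0$, they are eventually at most $s(g(\bar{\mathbf x},\boldsymbol\delta)/2,\beta^k)$, which tends to zero. The reverse Fatou lemma therefore gives $p\le\limsup_k F_{\beta^k}(\mathbf x^k)\le F(\bar{\mathbf x})$.

Since $F\le F_\beta$, a feasible point $\mathbf y$ of $(P)$ is feasible for all smoothed problems. Under the additional assumptions, $g_0(\bar{\mathbf x})=\lim_k g_0(\mathbf x^k)\le g_0(\mathbf y)$. □

### 3.2 Penalization

From now on, $f$ need not come from a chance constraint. We only require the following.

**Assumption 1.** *The functions $g_0,f:\mathbb R^n\to\mathbb R$ are continuously differentiable, and $\mathcal X=[\mathbf l,\mathbf u]$ for some $\mathbf l,\mathbf u\in\mathbb R^n$ with $l_i<u_i$ for all $i$.*

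Let $\mathcal P_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$. A point $\mathbf x$ is *stationary* for $(P_\lambda)$ if $\mathcal P_{\mathcal X}(\mathbf x-t\nabla_{\mathbf x}G(\mathbf x,\lambda))=\mathbf x$ for some $t>0$, where

$$
\nabla_{\mathbf x}G(\mathbf x,\lambda)=\nabla g_0(\mathbf x)+\lambda\max\{0,f(\mathbf x)\}\nabla f(\mathbf x).
$$

For $\mathbf x\in\mathcal X$ and $\mathbf v\in\mathbb R^n$, consider the conditions

$$
\mathbf v-\boldsymbol\mu+\boldsymbol\nu=\mathbf 0,\qquad \boldsymbol\mu,\boldsymbol\nu\ge\mathbf 0,\qquad \mu_i(l_i-x_i)=\nu_i(x_i-u_i)=0\quad\forall i. \tag{1}
$$

The point $\mathbf x$ is a *KKT-point of $(P_f)$* if (1) has a solution $(\boldsymbol\mu,\boldsymbol\nu)$ for $\mathbf v=\nabla f(\mathbf x)$. It is a *KKT-point of $(P_p)$* if $f(\mathbf x)\le0$ and (1) has a solution for $\mathbf v=\nabla g_0(\mathbf x)+\gamma\nabla f(\mathbf x)$, with a multiplier $\gamma\ge0$ such that $\gamma f(\mathbf x)=0$.

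All three notions can be tested on the coordinate directions that point into the box,

$$
D(\mathbf x):=\{\mathbf e_i: x_i<u_i\}\cup\{-\mathbf e_i: x_i>l_i\}.
$$

**Lemma 1.** *Let $\mathbf x\in\mathcal X$, $\mathbf v\in\mathbb R^n$ and $t>0$. The following are equivalent:*

1. *$\mathbf v^T\mathbf d\ge0$ for all $\mathbf d\in D(\mathbf x)$.*
2. *$\mathcal P_{\mathcal X}(\mathbf x-t\mathbf v)=\mathbf x$.*
3. *System (1) has a solution.*

*Proof.* Each statement says that $v_i\ge0$ where $x_i=l_i$, that $v_i=0$ where $l_i<x_i<u_i$, and that $v_i\le0$ where $x_i=u_i$. For the first, this is the definition of $D(\mathbf x)$. For the second, the projection clips the $i$-th coordinate to $[l_i,u_i]$. For the third, $v_i=\mu_i-\nu_i$, where $\mu_i$ may be positive only at $l_i$ and $\nu_i$ only at $u_i$. □

We can now state and prove the main result.

**Theorem 2.** *Let Assumption 1 hold, let $\mathbf x^k$ be stationary for $(P_{\lambda^k})$ with $\lambda^k\to\infty$, and let $\bar{\mathbf x}$ be an accumulation point of $\{\mathbf x^k\}$. If $f(\bar{\mathbf x})>0$, then $\bar{\mathbf x}$ is a KKT-point of $(P_f)$. If $f(\bar{\mathbf x})\le0$, then $\bar{\mathbf x}$ is a KKT-point of $(P_p)$ if and only if neither of the following holds:*

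- *B) For some $i$, we have $\nabla_if(\bar{\mathbf x})=0$, $\ l_i<\bar x_i<u_i$ and $\nabla_ig_0(\bar{\mathbf x})\ne0$.*
- *C) For some $i$, we have $\nabla_if(\bar{\mathbf x})=0$, and either $\bar x_i=l_i$ with $\nabla_ig_0(\bar{\mathbf x})<0$, or $\bar x_i=u_i$ with $\nabla_ig_0(\bar{\mathbf x})>0$.*

*Proof.* The box is closed, so $\bar{\mathbf x}\in\mathcal X$. Put $c^k:=\lambda^k\max\{0,f(\mathbf x^k)\}\ge0$. Throughout, $\mathbf d$ ranges over the finite set $D(\bar{\mathbf x})$. Let $a_{\mathbf d}:=\nabla g_0(\bar{\mathbf x})^T\mathbf d$ and $b_{\mathbf d}:=\nabla f(\bar{\mathbf x})^T\mathbf d$, and let $a^k_{\mathbf d}\to a_{\mathbf d}$ and $b^k_{\mathbf d}\to b_{\mathbf d}$ be the same derivatives at $\mathbf x^k$. For large $k$ we have $D(\bar{\mathbf x})\subseteq D(\mathbf x^k)$, so stationarity and Lemma 1 give

$$
a^k_{\mathbf d}+c^k\,b^k_{\mathbf d}\ge0. \tag{2}
$$

If $b_{\mathbf d}\neq0$, then $b^k_{\mathbf d}$ eventually has the sign of $b_{\mathbf d}$. Hence $-a^k_{\mathbf d}/b^k_{\mathbf d}$ is a lower bound for $c^k$ if $b_{\mathbf d}>0$, and an upper bound if $b_{\mathbf d}<0$. Letting $k\to\infty$ yields

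$$
\gamma^*:=\max\Big(\{0\}\cup\Big\{-\frac{a_{\mathbf d}}{b_{\mathbf d}}:b_{\mathbf d}>0\Big\}\Big)
\ \le\ \liminf_{k}c^k\ \le\ \limsup_{k}c^k\ \le\ \min\Big\{-\frac{a_{\mathbf d}}{b_{\mathbf d}}:b_{\mathbf d}<0\Big\}, \tag{3}
$$

where $\min\emptyset=\infty$.

If $f(\bar{\mathbf x})>0$, then $c^k\to\infty$, so the last set in (3) is empty. Thus $b_{\mathbf d}\ge0$ for all $\mathbf d$, and $\bar{\mathbf x}$ is a KKT-point of $(P_f)$ by Lemma 1.

Let $f(\bar{\mathbf x})\le0$. By Lemma 1, $\bar{\mathbf x}$ is a KKT-point of $(P_p)$ exactly if some $\gamma\ge0$ satisfies

$$
\gamma f(\bar{\mathbf x})=0\qquad\text{and}\qquad a_{\mathbf d}+\gamma\, b_{\mathbf d}\ge0\quad\text{for all }\mathbf d. \tag{4}
$$

Take $\gamma=\gamma^*$. The equation holds, because $f(\bar{\mathbf x})<0$ implies $c^k=0$ for large $k$, and then $\gamma^*=0$ by (3). The inequalities with $b_{\mathbf d}>0$ hold by the definition of $\gamma^*$, and those with $b_{\mathbf d}<0$ hold by (3). The inequalities with $b_{\mathbf d}=0$ read $a_{\mathbf d}\ge0$, whatever $\gamma$ is. One of them fails precisely if B) or C) holds. □

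Theorem 2 contains Theorem 5 of Bernhard et al. [2024]. That theorem has the same hypotheses and the same conclusion for infeasible points. For feasible points, it asserts that $\bar{\mathbf x}$ is a KKT-point or satisfies B), C) or the further condition A), which is $\nabla f(\bar{\mathbf x})=\mathbf 0$. We see that A) can be omitted. In the KKT case, $\gamma^*$ is moreover the smallest multiplier, since every $\gamma\ge0$ satisfying (4) is at least $\gamma^*$.

The chain (3) also gives Lemma 2 and the feasible case of Corollary 1 in Bernhard et al. [2024]. Recall that the linear independence constraint qualification (LICQ) holds at a feasible point if the gradients of the active constraints, including the bounds, are linearly independent.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\bar{\mathbf x}$ be feasible for $(P_p)$. Suppose that $f(\bar{\mathbf x})<0$, or that $\nabla f(\bar{\mathbf x})^T\mathbf d<0$ for some $\mathbf d\in D(\bar{\mathbf x})$. Then $\lambda^k\max\{0,f(\mathbf x^k)\}$ is bounded along the subsequence converging to $\bar{\mathbf x}$, and $\bar{\mathbf x}$ is a KKT-point of $(P_p)$. This applies in particular if the LICQ holds at $\bar{\mathbf x}$.*

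*Proof.* In the first case $c^k$ is eventually zero, and in the second it is bounded by (3). So if $b_{\mathbf d}=0$, then $c^kb^k_{\mathbf d}\to0$ and (2) gives $a_{\mathbf d}\ge0$. This excludes B) and C).

If $f(\bar{\mathbf x})=0$ and the LICQ holds, then $\nabla f(\bar{\mathbf x})$ is not in the span of the unit vectors of the active bounds. Hence $\nabla_if(\bar{\mathbf x})\ne0$ for some $i$ with $l_i<\bar x_i<u_i$, and one of $\pm\mathbf e_i$ is a direction as required. □

**Remark 1.** *Theorem 2 and Corollary 1 remain true if stationarity holds only with $\nabla_{\mathbf x}G(\mathbf x^k,\lambda^k)+\mathbf r^k$ in place of the gradient, where $\mathbf r^k\to\mathbf 0$. It suffices to add $(\mathbf r^k)^T\mathbf d$ to $a^k_{\mathbf d}$.*

The first example shows that the penalty multipliers can diverge at a KKT-point. Passing to the limit in them then gives no Lagrange multiplier, whereas (3) does.

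**Example 1** (Diverging multipliers). Let $\mathcal X=[0,1]^2$, $g_0(\mathbf x)=-x_1-3x_2^2$ and $f(\mathbf x)=x_1+2x_2^3$. For $k\ge2$, take $\mathbf x^k=(0,1/k)^T$ and $\lambda^k=k^4/2$. Then $c^k=k$ and $\nabla_{\mathbf x}G(\mathbf x^k,\lambda^k)=(k-1,0)^T$, so $\mathbf x^k$ is stationary. At the feasible limit $\bar{\mathbf x}=\mathbf 0$, the pairs $(a_{\mathbf d},b_{\mathbf d})$ are $(-1,1)$ for $\mathbf e_1$ and $(0,0)$ for $\mathbf e_2$. Thus $\bar{\mathbf x}$ is a KKT-point with multiplier $\gamma^*=1$.

The proof uses that there is only one unknown multiplier. The second example shows that this restriction is inherent in the statement.

**Example 2** (Two penalized constraints). Let $\mathcal X=[-1,1]^2$, $g_0(\mathbf x)=-x_1-x_2$ and $f_\pm(\mathbf x)=(x_1+x_2)^2\pm(x_1-x_2)$. Use the penalty term $\frac\lambda2\big(\max\{0,f_+\}^2+\max\{0,f_-\}^2\big)$. At $\mathbf x^k=\frac1{2k}(1,1)^T$, the penalized objective has gradient $(4\lambda/k^3-1)(1,1)^T$, which vanishes for $\lambda^k=k^3/4$. The limit $\mathbf 0$ is feasible and lies in the interior of the box. It is not a KKT-point, since $\nabla f_\pm(\mathbf 0)=\pm(1,-1)^T$ and $\nabla g_0(\mathbf 0)=-(1,1)^T$. Yet no partial derivative of either constraint vanishes there, so neither constraint satisfies A), B) or C).

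## 4 Conclusion

For continuously differentiable functions, one penalized inequality and a box, the classification of limits of stationary points follows from the single estimate (3). The argument needs neither a convergent subsequence of multipliers nor a distinction between bounded and unbounded ones. It identifies B) and C) as the exact obstructions to the KKT property at feasible limits, and it gives the smallest Lagrange multiplier when neither holds. For chance constraints, it applies to $f=p-F_\beta$ with fixed $\beta$ whenever $F_\beta$ is continuously differentiable. The behavior of stationary points as $\beta\to\infty$, a question raised by Bernhard et al. [2024], is not addressed here.
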